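# The Price of Guaranteed Performance for Attitude Filters on SO(3): Exact Trade-offs Between Accuracy and Correction Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how strongly an attitude filter must correct its gyroscope in order to guarantee a given accuracy. The lower bounds cover all deterministic causal filters, with arbitrary memory. The measured attitude is assumed to stay within 90° of the true one. For bounded sensor errors, an explicit inequality is necessary and sufficient for a decreasing performance bound to be kept invariant, from any starting time, with a given peak correction. When the initial attitude is arbitrary and the steady-state bound is at most 90°, the least peak correction is found within a factor of four. For errors bounded in mean square, the least possible gain from measurement noise to attitude error is exactly $L^2/(L^2-\beta^2)$, where $\beta$ and $L>\beta$ bound the root-mean-square gyroscope error and correction. A filter with one dynamic gain attains this value from every initial attitude without knowing either noise level. As the required accuracy approaches the noise floor, linear time-invariant complementary filters need a correction that is larger by an unbounded factor.

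**Index Terms.** Attitude estimation, special orthogonal group, prescribed performance, measurement noise, dynamic gain, fundamental limits.

## I. Introduction

An attitude filter integrates a rate gyroscope and steers the result toward the attitude indicated by vector measurements. Nonlinear complementary filters [2] and the multiplicative Kalman filter [3] both work in this way. The steering term, or correction, is also the route by which measurement noise enters the motion of the estimate. A weak correction lets the estimate drift, and a strong one makes it oscillate.

Hashim, Brown and McIsaac [1] identified this conflict as the weakness of constant gains. They used prescribed performance functions (PPFs) [5] to design dynamic gains that keep the error below a bound chosen by the user. In their simulations with noisy sensors, these gains converge quickly and oscillate little. Their theorems, however, assume exact vector measurements and place no limit on the correction. This leaves open which guarantees can be given under noise, how much correction they cost, and whether dynamic gains are provably better than constant ones.

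Robustness to noise has been studied for particular state-dependent gains [6], for $H_\infty$ filters [7], and for set-valued filters [8]. Sufficient feasibility conditions are known for funnel control with saturation [9]. Limits valid for every causal algorithm are known for scalar differentiation [10], including designs with Lipschitz output [11].

The closest earlier work concerns pursuit of an imprecisely located target in Euclidean space. Rote [12] showed that a pursuer with no speed advantage can be left arbitrarily far behind; see also [14]. Klein and Suri [13] studied the speed advantage needed under a relative error model. Two ideas used in Theorems 1 and 2 come from that literature: the cone estimate for greedy pursuit, and mirror-image targets that produce the same measurements.

Let $\delta$ and $\xi$ be the levels of measurement error and estimation error, in the normalized Euclidean distance of [1]. Let $\beta$ and $L$ be the levels of gyroscope error and correction. The results are organized around the inequality

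$$
\Big(\frac{\xi}{\delta}-1\Big)\Big(\frac{L^2}{\beta^2}-1\Big)\ge 1. \tag{1}
$$

For measurement errors below 90°, the following statements are proved.

1. With bounded errors, a constant bound $\xi\in(\delta,1-\delta)$ can be kept invariant if and only if (1) holds. Theorem 1 gives the exact condition for time-varying PPFs. Corollary 1 transfers it to raw vector measurements with a weighted sum-of-squares noise bound.
2. Unlimited memory and settling time can change only the constant. For $\xi\le1/2$, inequality (1) remains necessary with $1/64$ on the right. Theorem 2 also finds the cost of a whole PPF, including its transient from an arbitrary attitude, within a factor of four.
3. With mean-square levels and an infinite horizon, the constant in (1) is again sharp. Here noise is measured by the squared quaternion distance, which agrees with the distance of [1] to first order. One dynamic-gain filter achieves (1) at every noise level, and no filter does better as $\delta\to0$ (Theorem 3).
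4. To bring the error within a factor $1+\varepsilon$ of the noise amplitude, (1) asks for $L$ of order $\beta/\sqrt{\varepsilon}$. Every linear time-invariant complementary filter needs at least $\beta/(4\varepsilon)$ (Proposition 1).

Section II fixes notation and Section III states the problem. Section IV presents two filters together with the corresponding lower bounds. Section V compares them with fixed-gain filters, and Section VI concludes.

## II. Math Notation

The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $[a]_\times b=a\times b$. The normalized Euclidean distance on $\mathbb{SO}(3)$ is

$$
\|R\|_I=\tfrac14\mathrm{Tr}\{\mathbf I_3-R\}=\tfrac18\|\mathbf I_3-R\|_F^2 .
$$

It equals $\sin^2(\theta/2)$ for a rotation through $\theta$. Thus the values $1/2$ and $1$ correspond to 90° and 180°.

Unit quaternions form the sphere $\mathbb S^3$, with product $\odot$ and covering map $\mathcal R:\mathbb S^3\to\mathbb{SO}(3)$. Multiplication and inversion preserve the distance $\angle(X,Y)=\arccos X^\top Y$, and

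$$
\|\mathcal R(X)^\top\mathcal R(Y)\|_I=\sin^2\angle(X,Y).
$$

The equation $\dot R=R[\Omega]_\times$ lifts to $\dot Q=\frac12Q\odot(0,\Omega)$, so $Q$ has speed $\|\Omega\|/2$. Long-run averages are written

$$
\langle f\rangle=\limsup_{T\to\infty}\frac1T\int_0^Tf\,dt .
$$

Differential relations are understood almost everywhere.

## III. Problem Formulation with Limited Correction

### A. Attitude Kinematics and Measurements

The true attitude and the gyroscope reading satisfy

$$
\dot R=R[\Omega]_\times,\qquad \Omega_m=\Omega+w,
$$

where $\Omega$ and $w$ are locally integrable. The error $w$ includes both bias and noise. An attitude $R_y$ is reconstructed from vector measurements, for instance by singular value decomposition [4].

**Assumption 1.** The signal $R_y$ is piecewise continuous and right-continuous, and $\sup_t\|R^\top R_y\|_I<1/2$.

### B. Estimator Structure and Error Dynamics

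A *filter* is any deterministic rule that receives a starting time $t_0$ and an initial estimate $\hat R(t_0)$, and maps $(\Omega_m,R_y)$ causally to a locally absolutely continuous curve $\hat R$ in $\mathbb{SO}(3)$. By continuity, $\hat R(t)$ depends only on the data in $[t_0,t)$. The *correction* $W$ is defined by

$$
\dot{\hat R}=\hat R[\Omega_m-W]_\times . \tag{2}
$$

Thus $W$ includes any online bias estimate. The attitude error is $\tilde R=R^\top\hat R$.

The proposed filters use a lift $Q_y$ of the measurement, in the manner of [15]. Let $\hat Q$ be a continuous lift of $\hat R$. Choose $Q_y(t_0)$ with $Q_y^\top\hat Q\ge0$ and continue it continuously. At a jump, select the sign closer to the left limit.

Let $Q$ be the continuous lift of $R$ with $Q^\top Q_y>0$ at $t_0$. Then $\angle(Q,Q_y)<\pi/4$ at all times. Between jumps this follows from Assumption 1 and continuity. It survives a jump because two points at distance less than $\pi/4$ from $Q$ have a positive inner product.

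Define the true and measured errors by

$$
(e_0,e)=Q^{-1}\odot\hat Q,\qquad(\rho_0,\rho)=Q_y^{-1}\odot\hat Q,\qquad \phi=\angle(Q,\hat Q).
$$

Then $e_0=\cos\phi$ and $\|\tilde R\|_I=\|e\|^2=\sin^2\phi$. Differentiation gives

$$
\dot e_0=-\tfrac12e^\top(w-W). \tag{3}
$$

**Lemma 1.** *If $\|R^\top R_y\|_I\le\delta<\|e\|^2$, then*

$$
\|\rho\|\ge\|e\|-\sqrt\delta,\qquad e^\top\rho\ge\|\rho\|\sqrt{\|e\|^2-\delta}.
$$

**Proof.** See Appendix A.

### C. Performance Criteria

*Bounded errors.* Fix $\beta>0$ and $0<\delta<1/2$. Signals satisfying Assumption 1 are *admissible* if

$$
\|w(t)\|\le\beta,\qquad\|R(t)^\top R_y(t)\|_I\le\delta . \tag{4}
$$

A filter has *peak correction at most $L$* if $\|W\|\le L$ on all admissible signals. A PPF is a positive nonincreasing function $\xi$ on $[0,\infty)$, with limit $\xi_\infty$. Two kinds of guarantee are considered, both over all admissible signals.

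- A filter *preserves* $\xi$ if, for every starting time and initial estimate, $\|\tilde R(t_0)\|_I\le\xi(t_0)$ implies $\|\tilde R(t)\|_I\le\xi(t)$ for $t\ge t_0$.
- A filter *enforces* $\xi$ if, when started from $\hat R(0)=\mathbf I_3$, it gives $\|\tilde R(t)\|_I\le\xi(t)$ for all $t\ge0$ and every $R(0)$. Such a PPF must start at or above one, as in the simulations of [1].

Write $d=\arcsin\sqrt\delta<\pi/4$. Where $\xi<1$, write $\phi_\xi=\arcsin\sqrt\xi$.

*Mean-square errors.* The gyroscope error has *power at most $\beta^2$* if there are constants $C$ and $\vartheta\in[0,1)$, which may depend on the signal, such that

$$
\int_s^t\|w\|^2\le\beta^2(t-s)+C(1+t)^\vartheta,\qquad 0\le s\le t. \tag{5}
$$

Measurement noise is quantified by $\nu=\|Q-Q_y\|$. With $x=\|R^\top R_y\|_I$, one has $\nu^2=2-2\sqrt{1-x}$, and therefore $x\le\nu^2\le x+x^2$. No independence or zero-mean property is assumed.

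## IV. Nonlinear Filters on SO(3) and the Limits of Their Performance

### A. Saturated Filter with Prescribed Performance

For $r>0$, consider (2) with

$$
W=\frac{L\rho}{\max\{\|\rho\|,r\}}. \tag{6}
$$

This law is Lipschitz in $\hat Q$, so solutions are unique and exist for all time.

**Theorem 1.** *Let $\xi$ be a continuously differentiable PPF with values in $(0,1)$. A filter with peak correction at most $L$ that preserves $\xi$ exists if and only if, for every $t\ge0$,*

$$
\delta<\xi<1-\delta\qquad\text{and}\qquad L\sqrt{1-\frac\delta\xi}\ \ge\ \beta-\frac{\dot\xi}{\sqrt{\xi(1-\xi)}}. \tag{7}
$$

*In that case (6), with $r=\sqrt{\xi_\infty}-\sqrt\delta$, is such a filter. Condition (7) remains necessary if $w$ is known to be a constant bias.*

For constant $\xi$, the second condition in (7) is (1). The first shows that no finite correction can preserve a bound at the noise floor, or one within the noise level of 180°.

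**Proof.** *Sufficiency.* Since $\beta>0$, condition (7) implies $\xi_\infty>\delta$, so $r>0$. Whenever $\sin^2\phi\ge\xi_\infty$, Lemma 1 shows that (6) is saturated. Equation (3) then gives

$$
2\dot\phi=\frac{e^\top(w-W)}{\|e\|}\le\beta-L\sqrt{1-\frac{\delta}{\sin^2\phi}}. \tag{8}
$$

The choice of lifts gives $\phi(t_0)\le\pi/2+d$. Together with $\sin^2\phi(t_0)\le\xi(t_0)<\cos^2d$, this forces $\phi(t_0)\le\phi_\xi(t_0)$.

The right side of the second inequality in (7) equals $\beta-2\dot\phi_\xi$. Hence (8) gives $\dot\phi\le\dot\phi_\xi$ whenever $\phi_\xi<\phi<\pi/2$. It follows that $\phi$ cannot rise above $\phi_\xi$.

*Necessity.* Fix $t_0$ and take $\Omega_m\equiv0$. Let $X,Y,Z\in\mathbb R^4$ be orthonormal, with $\hat Q(t_0)=X$. For $\psi\in(0,\pi/2]$ and $\varphi=\phi_\xi(t_0)+\beta\tau/2$, consider the two true motions

$$
Q_\pm(t_0+\tau)=X\cos\varphi+(Y\cos\psi\pm Z\sin\psi)\sin\varphi .
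$$

Both start on the performance boundary. Each follows a great circle at speed $\beta/2$, so its gyroscope error is constant and has norm $\beta$. For small $\tau$, they have a common admissible measurement in either of the following cases.

(a) If $\xi(t_0)\sin^2\psi<\delta$, report the normalized midpoint of $Q_+$ and $Q_-$. The measurement error is $\sin^2\psi\sin^2\varphi<\delta$.

(b) If $\xi(t_0)\ge1-\delta$ and $\psi=\pi/2$, report $\mathcal R(Z)$. The measurement error is $\cos^2\varphi\le\delta$.

After this short interval, continue each motion with exact measurements. During the interval, the filter returns the same $\hat Q$ for both motions, and $\hat Q^\top Q_\pm>0$ for small $\tau$. Preservation therefore requires $\hat Q^\top Q_\pm\ge\cos\phi_\xi(t_0+\tau)$. Averaging these two inequalities and using $|\hat Q^\top Y|\le L\tau/2$ gives

$$
\cos\phi_\xi(t_0+\tau)\le\cos\varphi+\tfrac12L\tau\cos\psi\sin\varphi .
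$$

Equality holds at $\tau=0$. Comparing derivatives yields

$$
L\cos\psi\ge\beta-2\dot\phi_\xi(t_0)>0 .
$$

This excludes case (b). It also excludes $\xi(t_0)\le\delta$, since (a) would then allow $\psi\uparrow\pi/2$. Finally, letting $\sin^2\psi\uparrow\delta/\xi(t_0)$ in (a) gives (7). ∎

**Remark 1.** If all rotations share one axis, Lemma 1 improves to $e^\top\rho=\|e\|\|\rho\|$. Then $L=\beta$ preserves every constant $\xi\in(\delta,1-\delta)$. The trade-off in Theorem 1 is therefore invisible in a single-axis analysis.

A direct filter, in the terminology of [1], reads the vector measurements themselves. Let $\upsilon_i$ be finitely many known unit vectors, not all collinear, with weights $s_i>0$. Put

$$
M=\sum_is_i\upsilon_i\upsilon_i^\top,\qquad\bar M=\mathrm{Tr}\{M\}\mathbf I_3-M,
$$

and let $\underline\lambda>0$ be the least eigenvalue of $\bar M$. Suppose that the readings $y_i\in\mathbb R^3$ are piecewise continuous and right-continuous, with

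$$
\sum_is_i\|y_i-R^\top\upsilon_i\|^2\le\sigma^2,\qquad0<\sigma^2<\underline\lambda . \tag{9}
$$

Define $\delta\in(0,1/2)$ by $4\delta(1-\delta)=\sigma^2/\underline\lambda$.

**Lemma 2.** *Under (9), the minimizer $R_y$ of $\sum_is_i\|y_i-R_y^\top\upsilon_i\|^2$ is unique, depends continuously on the readings, and satisfies $\|R^\top R_y\|_I\le\delta$.*

**Proof.** See Appendix A.

**Corollary 1.** *With (9) in place of the measurement bound in (4), condition (7) is necessary and sufficient for a direct filter with peak correction at most $L$ to preserve $\xi$. Thus attitude reconstruction loses nothing for this guarantee.*

**Proof.** Sufficiency follows from Lemma 2 and Theorem 1. In cases (a) and (b) above, the two attitudes have the form $R_\pm=\exp(\pm2\chi[a]_\times)R_y$, where $\|a\|=1$ and $\sin^2\chi$ is the measurement error. Report $y_i=\frac12(R_++R_-)^\top\upsilon_i$. For both motions, the left side of (9) equals $(a^\top\bar Ma)\sin^22\chi$.

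Multiplying $X,Y,Z$ on the left by a common unit quaternion rotates $a$. We may therefore arrange that $a^\top\bar Ma=\underline\lambda$ at $\tau=0$. In case (a), initially $\chi<d$, so (9) holds for small $\tau$ by continuity. In case (b), $a$ is constant and $\chi\le d$. The rest of the necessity proof is unchanged. ∎

### B. Prescribed Performance from an Arbitrary Attitude

The necessity proof above tests a filter just after it starts. A filter that has run for a long time could use its record to exclude some attitudes. The next theorem limits this advantage and also accounts for the transient. Define

$$
L_\infty=\beta\sqrt{\frac{\xi_\infty}{\xi_\infty-\delta}},\qquad V=\sup_{t:\ \xi(t)<1}\frac{\pi+2d-2\phi_\xi(t)}{t},
$$

with $V=\infty$ if $\xi(0)<1$.

**Theorem 2.** *Let $\xi$ be a PPF with $\delta<\xi_\infty\le1/2$.*

*(i) If $L\ge L_\infty+2V$, then (6) with $r=\sqrt{\xi_\infty}-\sqrt\delta$ enforces $\xi$.*

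*(ii) If any filter with peak correction at most $L$ enforces $\xi$, then*

$$
L\ge\beta+V,\qquad L_\infty\le2L+\frac\beta2,\qquad\Big(\frac{\xi_\infty}\delta-1\Big)\Big(\frac{L^2}{\beta^2}-1\Big)\ge\frac1{64}. \tag{10}
$$

The first two inequalities give $L_\infty+2V<4L$. Hence every such PPF that some filter can enforce is enforced by (6) with less than four times the peak correction. Initial errors of exactly 180° are included.

**Proof.** Part (ii) is proved in Appendix B. For (i), put $\phi_\infty=\arcsin\sqrt{\xi_\infty}$ and define, on $[d,\pi-d]$,

$$
c(\phi)=\arccos\frac{\cos\phi}{\cos d},\qquad c'(\phi)=\Big(1-\frac\delta{\sin^2\phi}\Big)^{-1/2}. \tag{11}
$$

While $\phi\in[\phi_\infty,\pi-\phi_\infty]$, inequality (8) gives

$$
\frac d{dt}c(\phi)\le\tfrac12(L_\infty-L)\le-V .
$$

Also, $\phi(0)\le\pi/2+d<\pi-\phi_\infty$. At each time, therefore, either $\phi\le\phi_\infty$ or $c(\phi)\le c(\pi/2+d)-Vt$.

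For $x\in[d,\pi/2]$ we claim that

$$
c(\pi/2+d)-c(x)\le\pi+2d-2x .
$$

The left side is convex in $x$, so it suffices to check the endpoints. At $x=d$, the claim reads $c(\pi/2+d)\le\pi$. At $x=\pi/2$, it reads $\arcsin(\tan d)\le2d$, which holds because $d<\pi/4$.

If $\xi(t)<1$, apply the claim with $x=\phi_\xi(t)$. The definition of $V$ gives $c(\pi/2+d)-Vt\le c(\phi_\xi(t))$. Both alternatives thus imply $\phi(t)\le\phi_\xi(t)$. ∎

### C. Dynamic-Gain Filter with Optimal Mean-Square Performance

Sustained oscillation is measured by the power of the correction. Consider (2), started at $t_0=0$, with

$$
W=\frac{L\rho}{\sqrt P},\qquad\dot P=\gamma(t)\big(\|\rho\|^2+\mu(t)-P\big),\qquad P(0)=1, \tag{12}
$$

where

$$
\gamma(t)=\frac{\ln(t+3)}{t+3},\qquad\mu(t)=\frac1{\ln(t+3)} .
$$

This is the usual quaternion correction [16], divided by a running root mean square of the measured error. The same normalization appears in RMSProp [17]. Both $\gamma$ and $\mu$ decrease, and $\mu(t)\le P(t)\le2$. Solutions are therefore unique and exist for all time.

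**Theorem 3.** *Let $0<\beta<L$ and $G=L^2/(L^2-\beta^2)$. Consider signals satisfying Assumption 1 and (5).*

*(i) For every such signal and every initial attitude, the filter (12) satisfies*

$$
\langle\|W\|^2\rangle\le L^2,\qquad\langle\|\tilde R\|_I\rangle\le G\,\langle\nu^2\rangle .
$$

*(ii) For every filter and every $0<\delta\le1/56$, there is such a signal with $\langle\nu^2\rangle\le\delta$ on which*

$$
\langle\|W\|^2\rangle>L^2\qquad\text{or}\qquad\langle\|\tilde R\|_I\rangle\ge G\delta\,(1-56G^3\delta).
$$

*Consequently, among filters with $\langle\|W\|^2\rangle\le L^2$ on all these signals, the least gain from $\langle\nu^2\rangle$ to $\langle\|\tilde R\|_I\rangle$ is exactly $G$.*

The only design parameter in (12) is $L$. The filter in (ii) may know $\beta$ and $\delta$, and may store the entire measurement history.

**Proof.** Part (ii) is proved in Appendix C. The final assertion follows from (i) and (ii) by letting $\delta\to0$. It remains to prove (i).

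*Correction.* By (12), $\|W\|^2/L^2\le1+\dot P/(\gamma P)$. Since $1/\gamma$ increases and $\mu\le P\le2$, integration by parts gives

$$
\int_0^T\frac{\dot P}{\gamma P}\,dt=\frac{\ln P(T)}{\gamma(T)}-\int_0^T\ln P\;d(1/\gamma)\le\frac{\ln(2/\mu(T))}{\gamma(T)}=o(T).
$$

This proves the first bound.

*Error.* Put $\alpha=\beta^2/L^2$, $\kappa=\sqrt P/L$ and $S=4(1-e_0)\in[0,8]$. Equation (3) gives

$$
\kappa\dot S=2\kappa e^\top w-2e^\top\rho .
$$

Young's inequality and the bound $\|e-\rho\|\le\nu$ yield

$$
2\kappa e^\top w\le\alpha\|e\|^2+\frac{P\|w\|^2}{\beta^2},\qquad-2e^\top\rho\le\nu^2-\|e\|^2-\|\rho\|^2 .
$$

Therefore

$$
(1-\alpha)\|\tilde R\|_I\le\nu^2-\kappa\dot S+(P-\|\rho\|^2)+\frac P{\beta^2}\big(\|w\|^2-\beta^2\big). \tag{13}
$$

We show that each of the last three terms has integral at most $o(T)$ over $[0,T]$. For the first, $|\dot P|\le2\gamma$ and integration by parts give

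$$
-\int_0^T\kappa\dot S\le\frac8L\Big(1+\int_0^T\frac\gamma{\sqrt\mu}\Big)=o(T).
$$

For the second, $P-\|\rho\|^2=\mu-\dot P/\gamma$, so

$$
\int_0^T(P-\|\rho\|^2)\le\int_0^T\mu+\frac2{\gamma(T)}=o(T).
$$

For the third, let

$$
A(t)=\int_0^t(\|w\|^2-\beta^2),\qquad B(t)=A(t)-\min_{s\le t}A(s).
$$

The function $B$ is locally absolutely continuous and $\dot B\ge\dot A$. By (5), $0\le B(t)\le C(1+t)^\vartheta$. Hence

$$
\int_0^TP\dot A\le\int_0^TP\dot B\le2C(1+T)^\vartheta\Big(1+\int_0^T\gamma\Big)=o(T).
$$

Averaging (13) and using $G=1/(1-\alpha)$ completes the proof. ∎

## V. Comparison with Fixed-Gain Filters

For rotation about one axis, subtract the integrated gyroscope reading from all angles. The true angle then satisfies $\dot x=-w$, and the measurement is $x+n$. A linear time-invariant complementary filter has the form

$$
\hat x=H(s)(x+n),
$$

where $H$ is real, rational, proper and stable, with $H(0)=1$. This class includes the single-axis linearization of [2], with or without its bias integrator, and steady-state Kalman filters driven by the gyroscope.

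**Proposition 1.** *Let $w$ and $n$ range over sinusoids with amplitudes $\beta$ and $\bar n>0$, any common frequency, and any phases. Suppose that the steady-state amplitudes of $\hat x-x$ and $\dot{\hat x}$ never exceed $(1+\varepsilon)\bar n$ and $L$, respectively, where $\varepsilon>0$. Then $L\ge\beta/(4\varepsilon)$. For $H=k/(s+k)$, one has $L\ge\beta\sqrt{1+\varepsilon^{-2}}$.*

**Proof.** Choose units with $\beta=\bar n=1$. Maximizing over the phases gives, on the imaginary axis,

$$
|H|+\Big|\frac{1-H}s\Big|\le1+\varepsilon,\qquad(1+|s|)\,|H|\le L .
$$

In particular, $L\ge1$. Put $F=H+(1-H)/s$. By the maximum principle, $|F|\le1+\varepsilon$ and $|sH|\le L$ throughout the right half-plane.

The harmonic function $1+\varepsilon-\mathrm{Re}\,F$ is nonnegative there and equals $\varepsilon$ at $s=1$. Harnack's inequality bounds it by $\varepsilon s$ for real $s>1$. This rearranges to $1-H(s)\le\varepsilon s$. At $s=2L$ we also have $H(s)\le1/2$, which proves the first claim.

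For $H=k/(s+k)$, the error at frequencies tending to zero forces $k\ge1/\varepsilon$. The largest correction amplitude at frequency $k^2$ is $\sqrt{1+k^2}$. ∎

For small angles, this accuracy corresponds to $\xi/\delta=(1+\varepsilon)^2$. Table I evaluates the formulas.

**Table I.** Correction ratio $L/\beta$ required near the noise floor.

| $\varepsilon$ | Proposed filters, from (1) | Any linear time-invariant filter | One constant gain |
|---|---|---|---|
| 0.1 | 2.40 | ≥ 2.5 | ≥ 10 |
| 0.01 | 7.12 | ≥ 25 | ≥ 100 |
| 0.001 | 22.4 | ≥ 250 | ≥ 1000 |

## VI. Conclusion

For measurement errors below 90°, the trade-off between attitude accuracy and correction rate has been determined exactly in two senses: invariance of a prescribed bound, and long-run mean-square gain. Both lead to (1), and simple filters on $\mathbb{SO}(3)$ attain both limits. Dynamic gains improve on linear fixed-gain designs by an unbounded factor, but no filter removes the trade-off.

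These are worst-case results, so noise with known statistical structure may allow better performance. For enforcement of a PPF from an arbitrary attitude, the optimum has been found only within a factor of four, and its exact value remains open.

## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $z=Q^\top Q_y\in[\sqrt{1-\delta},1]$. This is also the inner product of $(e_0,e)$ and $(\rho_0,\rho)$. Hence

$$
\|e-z\rho\|^2\le\|(e_0,e)-z(\rho_0,\rho)\|^2=1-z^2\le\delta .
$$

The triangle inequality gives the first claim. Expanding the square gives

$$
2z\,e^\top\rho\ge(\|e\|^2-\delta)+z^2\|\rho\|^2\ge2z\|\rho\|\sqrt{\|e\|^2-\delta},
$$

which is the second. ∎

**Proof of Lemma 2.** Write a minimizer as $\exp(\theta[a]_\times)R$, with $\|a\|=1$ and $\theta\in[0,\pi]$. The curve

$$
\chi\mapsto\big(\sqrt{s_i}\,R^\top\exp(-\chi[a]_\times)\upsilon_i\big)_i
$$

is a planar circle, parametrized by angle, of radius $(a^\top\bar Ma)^{1/2}\ge\underline\lambda^{1/2}>\sigma$. The weighted data lie within $\sigma$ of the point $\chi=0$, and so does their projection onto the plane of the circle. The nearest point of the circle is the radial projection of that point. Thus $\theta\le\arcsin(\sigma/\underline\lambda^{1/2})=2d$, which is the required bound.

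Along any closed geodesic of $\mathbb{SO}(3)$, the cost is a constant plus a sinusoid of the rotation angle. If there were two minimizers, the closed geodesic through them would therefore consist of minimizers. Its lift is a great circle, which contains a point orthogonal to $Q$. This contradicts the bound just proved. Uniqueness and compactness imply continuity. ∎

## Appendix B: Proof of Theorem 2(ii)

Take $\Omega_m\equiv0$. Then any curve $Q$ of speed at most $\beta/2$ is an admissible motion, and $\hat Q$ has speed at most $L/2$. Let $D(X,Y)=\arccos|X^\top Y|$. Because the filter is deterministic and causal, the signals may be constructed in stages using its past output.

**Step 1: the transient.** If $\xi(0)<1$, no filter enforces $\xi$. Otherwise, fix $t>0$ with $\xi(t)<1$, and divide $[0,t]$ into $N$ intervals of length $\tau$.

Start with $Q_y(0)\perp\hat Q(0)$. During $[j\tau,(j+1)\tau]$, move $Q_y$ at speed $\beta/2$ directly away from the nearer of $\pm\hat Q(j\tau)$, stopping if it becomes orthogonal to them. With $L'=\max\{L,\beta\}$ and $D_j=D(Q_y(j\tau),\hat Q(j\tau))$, this gives

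$$
D_{j+1}\ge\min\{D_j+\beta\tau/2,\ \pi/2\}-L'\tau/2 .
$$

By induction, $2D_N\ge\pi-\beta\tau-(L'-\beta)t$.

Every motion $Q=Q_y\odot Z$, with $Z$ constant and within distance $d$ of the identity, is admissible for these data. One of them has $D(Q(t),\hat Q(t))=\min\{D_N+d,\pi/2\}$. Therefore $D_N+d\le\phi_\xi(t)$. Letting $N\to\infty$ and taking the supremum over $t$ gives $L'\ge\beta+V$. Since $V>0$, it follows that $L=L'>\beta$.

**Step 2: two indistinguishable continuations.** Rescale time so that $Q$ has speed at most $1$ and $\hat Q$ has speed at most $\Lambda=L/\beta$. With $c$ as in (11), define

$$
\phi^*=\limsup_{t\to\infty}\ \sup_{\text{admissible signals}}D(Q(t),\hat Q(t)),\qquad c^*=c(\phi^*).
$$

Constant offsets, as in Step 1, show that the inner supremum is always at least $d$. Thus $d\le\phi^*\le\phi_\infty\le\pi/4$ and $c^*\le\phi^*$. We claim that, for $\eta\in(0,\pi/2]$ and $T=\arccos(\cos d\cos\eta)$,

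$$
c^*\ge\max\{\phi^*-\Lambda d,0\}+\eta-\Lambda(T-d). \tag{14}
$$

Take an admissible history up to a time $s$ with $\xi(s)<1$, and let $X=Q(s)$. Choose the sign of $\hat Q$ so that $\phi=\angle(X,\hat Q(s))<\pi/2$. Since $\xi<1$ afterwards, $Q^\top\hat Q$ stays positive along every admissible continuation.

Report $Q_y=X$ on $[s,s+d)$. The continuation $Q\equiv X$ is admissible, so

$$
\hat Q(s+d)=X\cos c_0-Y\sin c_0,\qquad\max\{\phi-\Lambda d,0\}\le c_0<\pi/2,
$$

for some unit $Y\perp X$. Choose a unit $Z\perp X,Y$, and put

$$
X'=X\cos\eta+Y\sin\eta,\qquad X_\pm=X'\cos d\pm Z\sin d .
$$

Consider the two unit-speed geodesics that leave $X$ at time $s$ and stop at $X_\pm$ at time $s+T$. Until $s+d$, both are within $d$ of the reported point $X$. They are mirror images, and their $Z$-components never exceed $\sin d$ in magnitude, because $T\le\pi/2$. From $s+d$ on, their normalized midpoint is therefore an admissible measurement for both.

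Let $\phi'$ be the larger of the two angles $\angle(\hat Q(s+T),X_\pm)$. Averaging the inequalities $\hat Q^\top X_\pm\ge\cos\phi'$ gives $\angle(\hat Q(s+T),X')\le c(\phi')$. Since $\angle(\hat Q(s+d),X')=c_0+\eta$, we obtain

$$
c_0+\eta\le\Lambda(T-d)+c(\phi').
$$

Letting $s\to\infty$ along histories with $\phi\to\phi^*$ proves (14).

**Step 3: the second inequality in (10).** As a function of $\eta$, $T$ starts at $d$ and has derivative $\sin\eta/\sqrt{\tan^2d+\sin^2\eta}$. Consequently,

$$
T-d\le\frac{\eta^2}{2\tan d},\qquad T\le\sqrt{d^2+\eta^2}. \tag{15}
$$

Taking $\eta=(\tan d)/\Lambda$ in (14) gives

$$
c^*\ge\frac{\tan d}{2\Lambda}. \tag{16}
$$

By (11), $\xi_\infty-\delta\ge\sin^2\phi^*-\delta=\cos^2d\,\sin^2c^*$. Hence

$$
\frac\delta{\xi_\infty-\delta}\le\frac{\tan^2d}{\sin^2c^*}\le\tan^2d\,\Big(1+\frac1{(c^*)^2}\Big)\le1+4\Lambda^2 . \tag{17}
$$

It follows that $L_\infty^2\le4L^2+2\beta^2\le(2L+\beta/2)^2$.

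**Step 4: the third inequality in (10).** Put $\ell=\sqrt{\Lambda^2-1}$ and $z=\ell\sin c^*/\tan d$. By the first inequality in (17), it suffices to show that $z^2\ge1/64$.

Inequality (14) gives $\phi^*-c^*\le\Lambda T-\eta$. If $d/\ell\le\pi/2$, take $\eta=d/\ell$ and use (15). Otherwise take $\eta=T=\pi/2$ and use $\Lambda-1\le\ell^2/2$. In both cases $\phi^*-c^*\le\ell d$. Therefore

$$
(1-\cos d)\cos c^*=\cos c^*-\cos\phi^*\le\ell d\sin\phi^*=d\sin d\,\sqrt{\ell^2+z^2}.
$$

Since $1-\cos d\ge\frac12d\sin d$ and $c^*\le\pi/4$, this gives $\ell^2+z^2\ge1/8$.

Also, (16) and $\sin c^*\ge0.9\,c^*$ give $z^2\ge\ell^2/(5+5\ell^2)$. If $z^2<1/64$, the first bound forces $\ell^2>7/64$. The second then gives $z^2>7/355>1/64$, a contradiction. ∎

## Appendix C: Proof of Theorem 3(ii)

The signal is built from random signs. The measurement reveals the past signs, while the measurement error depends only on the future ones. Almost every choice of signs will have the required property.

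**Step 1: the signal.** Put

$$
\alpha=\frac{\beta^2}{L^2},\quad U^2=4G\delta,\quad\Delta^2=8\delta,\quad a=\frac\beta U,\quad k=\frac a\alpha,\quad b=k-a .
$$

Then $k/b=G$ and $a/b=G-1=\alpha G$. Let $\zeta_1,\zeta_2,\dots$ be independent uniform signs, and let $t_j=j/a$. Define

$$
p(t)=\Delta\sum_{t_j\le t}\zeta_je^{-b(t-t_j)},\qquad n(t)=\Delta\sum_{t_j>t}\zeta_je^{-a(t_j-t)},
$$

$$
u=p+n,\qquad\chi(t)=k\int_0^tp .
$$

The jumps of $p$ and $n$ cancel, so $u$ is continuous. Summing geometric series gives

$$
|p|\le G\Delta,\qquad|n|\le2\Delta,\qquad|u|\le3G\Delta .
$$

Let $K=[(0,0,1)^\top]_\times$, and set

$$
\Omega_m=0,\qquad R=\exp((\chi+u)K),\qquad R_y=\exp((\chi+p)K).
$$

Since $\dot\chi+\dot u=kp-bp+an=au$, the gyroscope error satisfies $\|w\|=a|u|$. Moreover, $\|R^\top R_y\|_I\le\nu^2\le n^2/4\le8\delta\le1/7$, so Assumption 1 holds.

**Step 2: a scalar coordinate for the estimate.** The estimate need not stay on the axis of the motion. Put

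$$
E=\exp(-\chi K)\hat R,\quad g=\tfrac12(E_{21}-E_{12}),\quad f=\tfrac12(E_{11}+E_{22}),\quad F=4\|\tilde R\|_I .
$$

Then $\dot E=-kpKE-E[W]_\times$ and $F=\frac12\|\exp(uK)-E\|_F^2$. Since $g=\frac12\mathrm{Tr}\{K^\top E\}$, the Cauchy–Schwarz inequality gives

$$
\dot g=-kpf+W',\qquad|W'|\le\|W\|,\qquad(\sin u-g)^2\le F . \tag{18}
$$

The triangle inequality gives

$$
0\le1-f\le\tfrac14\|\mathbf I_3-E\|_F^2\le u^2+F . \tag{19}
$$

**Step 3: averages.** The Azuma–Hoeffding inequality [18] states that a sum of $J$ martingale differences, each bounded by $C$, exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2JC^2))$. With the Borel–Cantelli lemma, it gives

$$
\sum_{j\le J}\zeta_jc_j=O(J^{2/3})\quad\text{almost surely} \tag{20}
$$

whenever the $c_j$ are uniformly bounded and each depends only on earlier signs. By causality, this applies when $c_j$ is any of

$$
p(t_j^-),\qquad g(t_j),\qquad\int_0^{t_j}e^{-a(t_j-t)}p\,dt,\qquad\int_0^{t_j}e^{-a(t_j-t)}g\,dt .
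$$

Reversing the order of each finite sum shows that (20) also holds for $c_j=n(t_j)$, which depends only on later signs. Fix a sign sequence for which all five estimates hold.

Between jumps, $p^2$ has derivative $-2bp^2$, and at $t_j$ it increases by $\Delta^2+2\Delta\zeta_jp(t_j^-)$. Similarly, $n^2$ has derivative $2an^2$, and at $t_j$ it decreases by $\Delta^2+2\Delta\zeta_jn(t_j)$. Both functions are bounded. Hence, up to errors $O(T^{2/3})$,

$$
\int_0^Tp^2=\alpha U^2T,\qquad\int_0^Tn^2=4\delta T .
$$

Next, substitute the series for $n$ in $\int_0^Tnp$ and $\int_0^Tng$. The terms with $t_j>T$ contribute $O(1)$, and the others are covered by (20). Both integrals are therefore $O(T^{2/3})$. In particular,

$$
\int_0^Tu^2=U^2T+O(T^{2/3}).
$$

Thus (5) holds with $\vartheta=2/3$, and $\langle\nu^2\rangle\le\delta$.

**Step 4: the lower bound.** Suppose that $\langle\|W\|^2\rangle\le L^2$ on this signal. The function $pg$ is bounded, and its jumps sum to $o(T)$ by (20). Integrating its derivative and using (18) gives

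$$
b\int_0^Tpg=\int_0^TpW'-k\int_0^Tp^2f+o(T).
$$

Since $\sqrt\alpha\,UL=k\alpha U^2$, the Cauchy–Schwarz inequality yields

$$
\int_0^TpW'\le\sqrt\alpha\,ULT+o(T)=k\int_0^Tp^2+o(T).
$$

Combining these relations with (19) and $p^2\le8G^2\delta$, we obtain

$$
\int_0^Tpg\le G\int_0^Tp^2(1-f)+o(T)\le8G^3\delta\int_0^T(u^2+F)+o(T). \tag{21}
$$

Finally, (18) and $u^2\le72G^2\delta$ imply

$$
\tfrac12(u^2+F)\ge u(\sin u-g)\ge(1-12G^2\delta)\,u^2-pg-ng .
$$

Integrate this inequality, insert (21), divide by $T$, and let $T\to\infty$. The result is

$$
U^2+\langle F\rangle\ge2U^2\,\frac{1-12G^2\delta}{1+16G^3\delta}\ge2U^2(1-28G^3\delta).
$$

Since $F=4\|\tilde R\|_I$ and $U^2=4G\delta$, it follows that $\langle\|\tilde R\|_I\rangle\ge G\delta(1-56G^3\delta)$. ∎
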